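\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pm}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gauss}{\mathcal{N}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\emp}{\mathcal{L}_n}
\newcommand{\risk}{\mathfrak{L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ev}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\Large\bf A sharp cold posterior effect\\ in deep ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

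\begin{document}
\maketitle

\begin{abstract}
Bayesian neural networks often predict better when the likelihood is raised to a power $1/T>1$.
The causes of this cold posterior effect are disputed, and most of the evidence is experimental.
We prove that, in deep ReLU networks, the standard Gaussian prior alone produces the effect, and for separable classification problems we determine the critical temperature.
Above it, the exact posterior ignores its input.
Below it, the test error tends to zero, even if the sample size grows barely faster than the iterated logarithm of the depth.
At $T=1$, in contrast, the sample size has to be proportional to the depth.
The effect persists in a well-specified model with label noise.
\end{abstract}


\section{Introduction}

Bayesian inference is a standard way to equip the predictions of a deep neural network (DNN) with a measure of uncertainty.
Wenzel et al.\ \cite{Wenzel} observed that the Bayes posterior of a DNN can predict much worse than a sharpened version of it with a temperature $T<1$, and they asked for the cause.
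This cold posterior effect has since been attributed to data augmentation \cite{Izmailov}, to the curation and low noise level of benchmark data \cite{Aitchison,Adlam}, and to the Gaussian prior \cite{Wenzel,Fortuin}.
Experiments that try to separate these causes can be found in \cite{Noci}.

On the theoretical side, the effect has been related to PAC-Bayes bounds in \cite{Pitas} and to underfitting in \cite{ZhangWu}.
Posteriors of deep models have been computed for linear networks in \cite{HZ1} and, perturbatively, for weakly non-linear networks in \cite{HZ2}.
It is shown in \cite{Coker} that wide Bayesian networks can ignore the data, but this concerns a variational approximation.
Generalization bounds for networks drawn from the prior conditioned on fitting the data appear in \cite{Buzaglo,Alexander,Madhow}, and discontinuous learning curves of Gibbs distributions are classical for perceptrons with discrete weights; see \cite{SST}.
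These works leave open how large the effect is for the exact posterior of a finite deep ReLU network with the usual prior, and at which temperature it sets in.

This paper answers both questions for fully connected networks of large depth.
Our general statements are Theorem \ref{thm_main} and Corollaries \ref{cor_sharp} and \ref{cor_noise}.
Theorem \ref{thm_intro} below is a special case in which the critical temperature is explicit.

Let $\rho$ be the ReLU function, applied to each coordinate.
A network with input dimension $d$ and $L$ hidden layers of width $W$ has the realization function
\begin{equation}\label{eq_net}
f_\theta=A_{L+1}\circ\rho\circ A_L\circ\dots\circ\rho\circ A_1\colon\R^d\to\R,
\end{equation}
where $\theta$ collects the weights and biases of the affine maps $A_1,\dots,A_{L+1}$.
Under the prior $\pi$, all parameters are independent, the biases are $\Gauss(0,1)$, and the weights of a neuron with $r$ inputs are $\Gauss(0,\alpha/r)$.
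The common choices are $\alpha=1$ and the He scaling $\alpha=2$.
The data $(X_i,Y_i)$, $1\le i\le n$, are independent copies of a random variable $(X,Y)\in[0,1]^d\times\{-1,1\}$ with $p=\Pm(Y=1)\in(0,1)$.
With $\sigma(u)=1/(1+e^{-u})$, the posterior at temperature $T\in(0,1]$ is
\begin{equation}\label{eq_post}
\Pi(d\theta)=\frac1{\ev}\prod_{i=1}^n\sigma\big(Y_if_\theta(X_i)\big)^{1/T}\,\pi(d\theta),
\end{equation}
where $\ev$ is the normalizing constant.
For $T=1$, this is the Bayes posterior.
We measure its quality by
\begin{equation}\label{eq_risk}
\V=\E\bigg[\int\risk(\theta)\,\Pi(d\theta)\bigg],\qquad\text{where}\quad\risk(\theta)=\E\big[\sigma(-Yf_\theta(X))\big].
\end{equation}
Thus, $\V$ is the probability that a label drawn from the posterior predictive distribution at a test point is wrong.
Finally, $h(p)=-p\log p-(1-p)\log(1-p)$ denotes the binary entropy.

\begin{theorem}\label{thm_intro}
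Let $\alpha=1$ and $W\ge5$.
Assume that $Yf^*(X)\ge\gamma$ a.s.\ for some $\gamma>0$ and some ReLU network $f^*$ with hidden widths at most $W$.
Let $e_1,\dots,e_W$ be uniform on $\{0,1\}$ and $g_1,\dots,g_W$ standard normal, all independent, and set
\begin{equation}
\lambda=-\log\,\min_{t>0}\,\E\Big[\Big(\frac1W\sum_{r=1}^We_rg_r^2\Big)^{t}\Big].
\end{equation}
Let $L\to\infty$, and let $n$ and $T\in(0,1]$ depend on $L$ in such a way that
\begin{equation}
\frac{n}{\log\log L}\to\infty\qquad\text{and}\qquad\frac{n\,h(p)}{T\lambda L}\to\tau\in[0,\infty).
\end{equation}
Then $\liminf\V\ge\min\{p,1-p\}$ if $\tau<1$, and $\V\to0$ if $\tau>1$.
\end{theorem}

The number $\min\{p,1-p\}$ is the error of the best predictor that does not look at $X$.
On the other hand, the sign of a posterior sample and the more likely label under the predictive distribution both have expected error at most $2\V$.
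Hence, the posterior passes from no learning to perfect learning at the critical temperature
\begin{equation}
T_c=\frac{n\,h(p)}{\lambda L},\qquad\text{where}\quad\lambda\ge0.064\,W\quad\text{and}\quad\lim_{W\to\infty}\frac\lambda W=0.0646\ldots
\end{equation}
In particular, the Bayes posterior needs a number of samples proportional to the number of neurons, while for a cold posterior the depth hardly matters.
The transition is sharp for every $\alpha\in(0,2]$.
For the He scaling, the role of $\lambda$ is played by a quantity of size $5/(8W)+O(W^{-3/2})$.
Theorem \ref{thm_main} is non-asymptotic and shows that, for $\alpha=1$, the effect already occurs at depths polylogarithmic in the width.
Corollary \ref{cor_noise} exhibits it for noisy labels generated by the model itself.

Note that \eqref{eq_post} tempers the likelihood and leaves the prior unchanged.
We make no claim about the variant in which the prior is tempered too, nor about networks with skip connections or normalization layers.
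For noisy labels, we prove that the effect occurs but do not locate the transition exactly.

The starting point of our proofs is an idea of Cheridito, Jentzen, and Rossmannek \cite{CJR}; see also \cite{Lu}.
A layer of inactive neurons makes a ReLU network exactly constant on an open set of parameters, and each layer is a new opportunity for the network to lose its input.
In \cite{CJR}, this is used to show that stochastic gradient descent fails unless the number of restarts keeps up with the depth.
Here, it is $n/T$ that has to keep up.
Inactive layers give constant functions a prior mass that does not decay with $L$, while functions that tell two inputs apart are exponentially rare.
We also use inactive layers constructively.
Two consecutive layers, each inactive on one class, map the whole sample to exactly two points.
All remaining layers are then described by a Markov chain of $2\times2$ matrices.

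The harder half of Theorem \ref{thm_intro} is the positive one.
Bounds based on prior mass, including PAC-Bayes bounds, contain a term of order $\lambda L/n$, which is not small in the regime where the Bayes posterior fails.
We show that this term cancels, since every network that beats the constants has to pay it, whether it generalizes or not.
The cancellation rests on Proposition \ref{prop_delete}, which removes a layer from a network conditioned on separating two inputs, at a cost that does not depend on the depth.
Several other ingredients are known.
The loss of input dependence with depth is described at infinite width in \cite{Schoenholz}.
The symmetrization in Lemmas \ref{lem_upper} and \ref{lem_lower} and the associated moments go back to \cite{HaninNica,HJR,GurHu}.
Switching off surplus neurons to gain prior mass is used in \cite{Nagayasu,Buzaglo}.
Lemma \ref{lem_occam} adapts a standard exponential moment argument; see \cite{TongZhang}.

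Section \ref{sec_setting} fixes the framework.
In Section \ref{sec_inactive}, we construct networks that take only one or two values on the sample.
Section \ref{sec_quant} estimates the probability that a DNN separates two inputs, and the main results are proved in Section \ref{sec_main}.


\section{Mathematical description of tempered posteriors}\label{sec_setting}

This section collects our assumptions.
The first setting describes the posterior and allows for arbitrary data.
It also introduces a random variable $\xi$, the factor by which one layer multiplies the squared length of an infinitesimal perturbation.

\begin{setting}\label{set_post}
Let $\alpha\in(0,2]$ and $T\in(0,1]$, and let $d\ge1$, $W,L\ge2$, and $n\ge3$ be integers.
Let $f_\theta$, $\pi$, the data, $p$, $\Pi$, $\ev$, $\risk$, and $\V$ be as in \eqref{eq_net}--\eqref{eq_risk}.
Denote by $\hat p$ the fraction of indices $i$ with $Y_i=1$, and set
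\begin{equation}
\ell(u)=\log(1+e^{-u}),\qquad\emp(\theta)=\frac1n\sum_{i=1}^n\ell\big(Y_if_\theta(X_i)\big),
\end{equation}
so that $\Pi$ has density $\ev^{-1}\exp(-n\emp/T)$ with respect to $\pi$.
With $e_r$ and $g_r$ as in Theorem \ref{thm_intro}, let
\begin{equation}
\xi=\frac\alpha W\sum_{r=1}^We_rg_r^2,\qquad m(t)=\E[\xi^t],\qquad\lambda_-=-\log\inf_{t\ge1/2}m(t),\qquad\lambda_+=-\log\inf_{t>0}m(t).
\end{equation}
\end{setting}

The second setting adds a small network that predicts the labels up to a noise rate $\eta$.

\begin{setting}\label{set_teacher}
Assume Setting \ref{set_post}.
Let $f^*\colon\R^d\to\R$ be the realization function of a ReLU network with $k\ge1$ affine maps, hidden widths at most $W$, and $P$ parameters, all in $[-1,1]$.
Let $\gamma\in(0,1]$ satisfy $|f^*(X)|\ge\gamma$ a.s., and denote
\begin{equation}
\eta=\Pm\big(Yf^*(X)<0\big),\qquad\Lambda=k\log(ndW)+\log(1/\gamma)+\log\log(3/T).
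\end{equation}
\end{setting}

By positive homogeneity of $\rho$, the bound on the parameters of $f^*$ can always be achieved by decreasing $\gamma$.
The loss $\ell$ is decreasing and $1$-Lipschitz, satisfies $-u\le\ell(u)\le e^{-u}$, and
\begin{equation}\label{eq_entropy}
\hat p\,\ell(u)+(1-\hat p)\,\ell(-u)\ge h(\hat p)\qquad\text{for all }u\in\R.
\end{equation}
The letters $c,C,C_1,\dots$ stand for positive constants, and $c$ and $C$ may change from line to line.
They depend only on $\alpha$ and, in statements involving a number $\eps$, also on $p$ and $\eps$.
We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\preceq$ for the positive semidefinite order.


\section{DNNs with constant and two-valued realization functions}\label{sec_inactive}

In this section, we use inactive neurons to obtain the two lower bounds on prior mass that compete in the posterior, Lemma \ref{lem_const} and Proposition \ref{prop_two}.
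We first describe how a pair of inputs travels through a random network.

\begin{definition}\label{def_chain}
Let $\one=(1,1)^\top$ and $J=\one\one^\top$.
Let $\St$ be the set of symmetric $2\times2$ matrices $\Sigma$ with $\Sigma\succeq J$ and $\Sigma_{12}\ge0$, and write $\delta(\Sigma)=(\Sigma_{11}+\Sigma_{22}-2\Sigma_{12})^{1/2}$.
Given $\Sigma_0\in\St$, define a Markov chain on $\St$ by drawing $Z_i\in\R^{W\times2}$ with independent $\Gauss(0,\Sigma_{i-1})$ rows and setting
\begin{equation}
\Sigma_i=\frac\alpha W\rho(Z_i)^\top\rho(Z_i)+J.
\end{equation}
For an integer $j\ge0$ and a Borel set $B\subseteq\R^2$, let $\Psi_j(\Sigma_0,B)=\E[\Gauss(0,\Sigma_j)(B)]$.
Moreover, denote
\begin{equation}
\Psi_j(B)=\Psi_j(6I,B),\qquad Q=[1,\infty)\times(-\infty,-1],\qquad q_j=\Psi_j(Q),\qquad\Gamma_j=-\log q_j.
\end{equation}
\end{definition}

For $x,x'\in[0,1]^d$, let $\Sigma(x,x')$ be the sum of $J$ and $\alpha/d$ times the Gram matrix of $x$ and $x'$.
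This matrix lies in $\St$ and has trace at most $6$, so $\Sigma(x,x')\preceq6I$.
Conditioning on one layer after the other gives
\begin{equation}\label{eq_pair}
\pi\big((f_\theta(x),f_\theta(x'))\in B\big)=\Psi_L(\Sigma(x,x'),B).
\end{equation}
For all $\Sigma\in\St$, one has
\begin{equation}\label{eq_det}
\det\Sigma=\det(\Sigma-J)+\delta(\Sigma)^2\ge\delta(\Sigma)^2.
\end{equation}
In particular, if $\Sigma\in\St$ is singular, then $\Gauss(0,\Sigma)$ is supported on the diagonal $\R\one$.
For invertible $\Sigma$, we write $\varphi_\Sigma(Z)$ for the product of the $\Gauss(0,\Sigma)$ densities of the rows of a matrix $Z$.

\begin{lemma}\label{lem_compare}
Let $\Sigma,\Sigma'\in\St$ be invertible, $j\ge0$, and $B\subseteq\R^2$ a Borel set.
\begin{enumerate}[\rm(i)]
\item If $\Sigma\preceq\Sigma'$, then $\Psi_j(\Sigma,B)\le(\det\Sigma'/\det\Sigma)^{W/2}\,\Psi_j(\Sigma',B)$.
\item One has $\Psi_{j+1}(\Sigma,B)\ge e^{-CW}\Psi_j(4\Sigma,B)$.
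\item If $B$ does not meet the diagonal, then $\Psi_{j+1}(2B)\ge e^{-CW}\Psi_j(B)$.
In particular, $\Gamma_j\le CWj$ for $j\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The number $\Psi_j(\Sigma,B)$ is the integral against $\varphi_\Sigma$ of a non-negative function that does not depend on $\Sigma$.
The matrices involved have $r=W$ rows if $j\ge1$ and $r=1$ row if $j=0$.
Since $\varphi_\Sigma\le(\det\Sigma'/\det\Sigma)^{r/2}\varphi_{\Sigma'}$, this proves (i).

For (ii), let $\Sigma=U^\top U$ be the Cholesky decomposition and write $Z_1=NU$ with a standard Gaussian $W\times2$ matrix $N$.
The entries of $U$ are non-negative because $\Sigma_{12}\ge0$.
Let $K=2+\sqrt{12/\alpha}$.
With probability at least $e^{-CW}$, the odd rows of $N$ lie in $[K,K+1]\times[0,1]$ and the even rows in $[0,1]\times[K,K+1]$.
In this case, $\rho(Z_1)=Z_1$.
Moreover, $N$ contains $\lfloor W/2\rfloor\ge W/3$ disjoint $2\times2$ blocks with smallest singular value at least $K-2$.
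Hence, $4I\preceq\frac\alpha WN^\top N\preceq CI$.
Together with $J\preceq\Sigma$, this yields $4\Sigma\preceq\Sigma_1\preceq C\Sigma$.
By (i), we obtain $\Psi_j(\Sigma_1,B)\ge e^{-CW}\Psi_j(4\Sigma,B)$ on this event, and (ii) follows.

The case $j=0$ of (ii) gives $\Psi_1(\Sigma,2B)\ge e^{-CW}\Psi_0(\Sigma,B)$.
If $B$ does not meet the diagonal, this also holds for singular $\Sigma\in\St$, for which the right side vanishes.
Inserting $\Sigma_j$ and taking expectations proves the first claim of (iii).
The second follows from $2Q\subseteq Q$ and $q_0\ge c$.
\end{proof}

We call a neuron inactive at an input if its pre-activation there is negative.
Making a neuron inactive on an entire sample is inexpensive.

\begin{lemma}\label{lem_inactive}
Assume Setting \ref{set_post} and let $v_1,\dots,v_n\in[0,1]^r$.
A neuron with $r$ inputs and parameters drawn from the prior is inactive at all of $v_1,\dots,v_n$ with probability at least $n^{-C}$.
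\end{lemma}

\begin{proof}
Let $w$ be the weight vector and $t=2\sqrt{\log(2n)}$.
Each $w\cdot v_i$ is centered Gaussian with variance at most $2$.
So $\max_iw\cdot v_i\le t$ with probability at least $1-ne^{-t^2/4}=1/2$.
Independently, the bias is below $-t$ with probability at least $(2\pi)^{-1/2}e^{-(t+1)^2/2}\ge n^{-C}$.
\end{proof}

\begin{lemma}\label{lem_const}
Assume Setting \ref{set_post} and let $\eps\in(0,1)$.
With probability at least $1-C/n$, one has
\begin{equation}
\ev\ge n^{-CW}\exp\Big(-\frac nT\big(h(p)+\eps\big)\Big).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem_inactive}, the first hidden layer is inactive at $X_1,\dots,X_n$ with prior probability at least $n^{-CW}$.
In this case, all sample points have the same activations in every layer, and the last hidden layer is inactive at them with conditional probability $2^{-W}$.
Then $f_\theta$ equals the output bias on the sample.
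With probability at least $c$, this bias is within $\eps/2$ of $u_0=\log(p/(1-p))$.
On the intersection of these events,
\[
\emp(\theta)\le\hat p\,\ell(u_0)+(1-\hat p)\,\ell(-u_0)+\eps/2=h(p)+(p-\hat p)u_0+\eps/2.
\]
By Chebyshev's inequality, $(p-\hat p)u_0\le\eps/2$ with probability at least $1-C/n$.
\end{proof}

Next, we make one layer inactive on the first class and the following layer inactive on the second.

\begin{proposition}\label{prop_two}
Assume Setting \ref{set_teacher}.
There is a positive integer $l\le C\Lambda$ with the following property.
Let $L\ge l$, let $B\subseteq\R^2$ be a Borel set, and let $x_1,\dots,x_n\in[0,1]^d$ satisfy $|f^*(x_i)|\ge\gamma$.
Then there is a set of parameters $\theta$ of prior probability at least
\begin{equation}
e^{-C(P+W)\Lambda}\,\Psi_{L-l}(B),
\end{equation}
for each of which there exists $(u,v)\in B$ such that $f_\theta(x_i)=u$ whenever $f^*(x_i)>0$ and $f_\theta(x_i)=v$ whenever $f^*(x_i)<0$.
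\end{proposition}

\begin{proof}
Extend the network $f^*$ by a $(k+1)$-st affine map so that it computes $\gamma/2-\rho(f^*)$.
Let $s=1/(4(d+W))$.
For each $j$, multiply the weights of the $j$-th affine map by $s$ and its biases by $s^j$.
This multiplies the $j$-th pre-activations by $s^j$.
The resulting reference network has $P+2$ parameters in $[-s,s]$.
We identify its neurons with the first neurons in the hidden layers $1,\dots,k+1$ of $f_\theta$ and call the other neurons of these layers surplus.
Let $\kappa=\gamma s^{k+2}/4$.
Consider the event $E$ that the $P+2$ corresponding coordinates of $\theta$ are within $\kappa$ of their reference values and that all surplus neurons are inactive at $x_1,\dots,x_n$.

Suppose that these conditions hold in the first $j$ layers.
By induction, all activations of the sample in these layers lie in $[0,1]$, since $2s(d+W)\le1$.
Moreover, the largest deviation $D_j$ of a non-surplus pre-activation in layer $j$ from its reference value satisfies $D_j\le D_{j-1}/4+\kappa(d+W)$ with $D_0=0$.
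Hence, $D_j\le\kappa/s=\gamma s^{k+1}/4$.
The prior density of each parameter is at least $c$ on $[-2s,2s]$.
So, conditioning on one layer after the other and applying Lemma \ref{lem_inactive}, we get
\[
\pi(E)\ge(c\kappa)^{P+2}\,n^{-CW(k+1)}\ge e^{-C(P+W)\Lambda}.
\]

Now let $\theta\in E$.
If $f^*(x_i)\ge\gamma$, then all of layer $k+1$ is inactive at $x_i$, and its activation vector is $0$.
If $f^*(x_i)\le-\gamma$, then all of layer $k$ is inactive at $x_i$.
The activation vector of layer $k+1$ is then $(\beta,0,\dots,0)$, where $\beta\in[\gamma s^{k+1}/4,1]$ is the bias of its first neuron.
The remaining layers are independent of the first $k+1$.
They map these two vectors to a pair in $B$ with conditional probability $\Psi_{L-k-1}(\Sigma,B)$, where $\Sigma=J+\mathrm{diag}(0,\alpha\beta^2/W)$.
We have $\Sigma\preceq3I$ and $\det\Sigma\ge e^{-C\Lambda}$.
Thus, there is a deterministic positive integer $j\le C\Lambda$ with $4^j\Sigma\succeq6I$.
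Set $l=k+1+j$.
Applying Lemma \ref{lem_compare}(ii) $j$ times and then Lemma \ref{lem_compare}(i) yields
\[
\Psi_{L-k-1}(\Sigma,B)\ge e^{-CWj}\,\Psi_{L-l}(4^j\Sigma,B)\ge e^{-CWj}\,4^{-Wj}\,\Psi_{L-l}(B),
\]
which proves the proposition.
\end{proof}


\section{Quantitative bounds for the separation of two inputs by a DNN}\label{sec_quant}

In this section, we bound the exponential rate at which a random DNN loses the ability to separate two inputs.
We then compare different depths in Proposition \ref{prop_delete}.
Setting \ref{set_post} is assumed throughout.

\begin{lemma}\label{lem_exponent}
The function $m$ attains its minimum over $(0,\infty)$, and it attains its minimum over $[1/2,\infty)$ at some $t\le CW$.
Moreover, $0<\lambda_-\le\lambda_+$, and the following hold.
\begin{enumerate}[\rm(i)]
\item If $\alpha\le2W/(W+5)$, then $\lambda_-=\lambda_+$.
\item If $\alpha=1$, then $\lambda_+\ge0.064\,W$ and $\lambda_+/W\to0.0646\ldots$ as $W\to\infty$.
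\item If $\alpha=2$, then $\lambda_\pm=5/(8W)+O(W^{-3/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $m$ is smooth and convex on $(0,\infty)$, and $m(1)=\alpha/2\le1$.
Since $m(t)\ge\frac12(\alpha/W)^t\,\E|g_1|^{2t}\ge\frac12(ct/W)^t$ for $t\ge1$, one has $m(t)>1$ for $t\ge CW$.
Let $K=\sum_re_r$.
The digamma bound $\E\log\chi_r^2\le\log r-1/r$ and the inequality $\log x\le x-1$ give
\[
m'(0+)=\E[\log\xi;\,K\ge1]\le\E\Big[\frac{2K}W-1-\frac1W;\,K\ge1\Big]=2^{-W}-\frac{1-2^{-W}}W<0.
\]
This proves the claims about the minima.
Jensen's inequality gives $m(1/2)<\sqrt{m(1)}\le1$, and so $0<\lambda_-\le\lambda_+$.

The variable $\xi_0=2\xi/\alpha$ has mean $1$ and variance $5/W$.
By H\"older's inequality, $\E\xi_0^{1/2}\ge(\E\xi_0^2)^{-1/2}=(W/(W+5))^{1/2}$.
Under the assumption of (i), it follows that $m(1/2)\ge\alpha/2=m(1)$.
By convexity, $m\ge m(1/2)$ on $(0,1/2]$, which proves (i).

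For $\alpha=1$, we use $\Pm(\xi\ge1)\le m(t)\le\E e^{t(\xi-1)}$.
With $t=uW$, the upper bound shows that $\lambda_+/W$ is at least
\[
\sup_{0<u<1/2}\Big(u-\log\frac{1+(1-2u)^{-1/2}}2\Big)=0.0646\ldots
\]
By Cram\'er's theorem, $-W^{-1}\log\Pm(\xi\ge1)$ converges to this supremum, and (ii) follows.

For $\alpha=2$, Jensen's inequality gives $m\ge1$ on $[1,\infty)$.
For $t\in(0,1]$ and $x\ge0$, one has $|x^t-1-t(x-1)+\frac12t(1-t)(x-1)^2|\le C|x-1|^3$.
As $\E|\xi-1|^3\le CW^{-3/2}$, we obtain $m(t)=1-5t(1-t)/(2W)+O(W^{-3/2})$ uniformly in $t\in(0,1]$.
This implies (iii).
\end{proof}

\begin{lemma}\label{lem_upper}
For all $\Sigma_0\in\St$ with $\Sigma_0\preceq6I$ and all $\kappa\in(0,1]$, one has
\begin{equation}
\Psi_L\big(\Sigma_0,\{(u,v)\colon|u-v|\ge\kappa\}\big)\le(W/\kappa)^{CW}e^{-\lambda_-L}.
\end{equation}
\end{lemma}

\begin{proof}
Let $t\in[1/2,CW]$ satisfy $m(t)=e^{-\lambda_-}$, and let $z,z'$ be the columns of $Z_1$.
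Then $\rho(z)-\rho(z')=\int_0^1D_s(z-z')\,ds$, where $D_s$ is the diagonal matrix that indicates the positive coordinates of $sz+(1-s)z'$.
For fixed $s$, these coordinates have variance at least $1$ and are a.s.\ non-zero.
Changing the sign of a row of $Z_1$ preserves the law of $Z_1$ and the numbers $|z_r-z'_r|$, and it flips one entry of $D_s$.
Therefore, $\frac\alpha W\|D_s(z-z')\|^2$ has the law of $\delta(\Sigma_0)^2\xi$.
Since $\delta(\Sigma_1)^2=\frac\alpha W\|\rho(z)-\rho(z')\|^2$ and $\|\cdot\|^{2t}$ is convex, Jensen's inequality yields $\E\,\delta(\Sigma_1)^{2t}\le m(t)\,\delta(\Sigma_0)^{2t}$.
This holds for every initial state in $\St$ and can be iterated.
Using $\delta(\Sigma_0)^2\le12$, $\E|g_1|^{2t}\le(2t)^t$, and Markov's inequality, we bound the probability in question by $(24t/\kappa^2)^tm(t)^L$.
\end{proof}

For the lower bound, we keep the two inputs so close that they activate the same neurons, and we tilt the law of $\xi$.

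\begin{lemma}\label{lem_lower}
Fix $\alpha$ and $W$, and let $B\subseteq\R^2$ be a Borel set of positive Lebesgue measure.
Then $\liminf_{L\to\infty}L^{-1}\log\Psi_L(B)\ge-\lambda_+$.
\end{lemma}

\begin{proof}
We first represent one step of the chain in a convenient way.
For $\Sigma\in\St$, let $\delta=\delta(\Sigma)$, $a=(\Sigma_{12}-\Sigma_{22})/\delta$, and $b=(\Sigma_{22}-a^2)^{1/2}$, where $a=0$ if $\delta=0$.
Then $b^2\delta^2=\det\Sigma$, and $b\ge1$ by \eqref{eq_det} and $\Sigma_{22}\ge1$.
Let $g,g'\in\R^W$ be standard Gaussian and $e$ uniform on $\{0,1\}^W$, all independent.
The pair
\[
\big(ag_r+bg_r'+\delta g_r,\ ag_r+bg'_r\big)
\]
has law $\Gauss(0,\Sigma)$.
Multiply it by the sign that makes its second entry positive exactly if $e_r=1$.
This sign is uniform and independent of $(g,g')$, so we may use the result as the $r$-th row of $Z_1$.
Let $\xi=\frac\alpha W\sum_re_rg_r^2$ and $\zeta=\frac\alpha W\sum_re_r(g_r')^2$.
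Call the step regular if $\xi>0$ and $|ag_r+bg_r'|>\delta|g_r|$ for all $r$.
In a regular step, the new state is $J$ plus $\alpha/W$ times the Gram matrix of $y+\delta(e_rg_r)_r$ and $y=(e_r(ag_r+bg'_r))_r$.
If $\delta>0$, then decomposing $y$ along and orthogonally to $(e_rg_r)_r$ shows that the new coordinates satisfy
\begin{equation}\label{eq_rec}
\delta_{\rm new}^2=\xi\delta^2,\qquad b_{\rm new}^2\le1+\zeta b^2,\qquad|a_{\rm new}|\le\sqrt\xi\,|a|+\sqrt\zeta\,b.
\end{equation}

Let $\kappa\in(0,1/10)$ and $M=\lfloor(1-9\kappa)L\rfloor$.
Start the chain at $\Sigma_0=J+\mathrm{diag}(e^{-4\kappa M},0)$, so that $\delta_0=e^{-2\kappa M}$, $a_0=0$, and $b_0=1$.
Drive its first $M$ steps by independent triples $(g,g',e)$, with associated variables $\xi_i$ and $\zeta_i$.
Let $t$ minimize $m$ over $(0,\infty)$, and let $\tilde\Pm$ have density $\prod_{i\le M}(\xi_i^t/m(t))$.
Under $\tilde\Pm$, the triples are i.i.d., and $g'$ is still standard Gaussian and independent of $(g,e)$.
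The variables $\log\xi_i$ and $\log\zeta_i$ are integrable, and $\tilde\E\log\xi_i=m'(t)/m(t)=0$.
For $e\ne0$, Chebyshev's association inequality gives
\[
\tilde\E[\log\zeta\mid e]=\E[\log\xi\mid e]\le\frac{\E[\xi^t\log\xi\mid e]}{\E[\xi^t\mid e]}=\tilde\E[\log\xi\mid e].
\]
Hence, $\tilde\E\log\zeta_i\le0$.
By the strong law of large numbers, the $\tilde\Pm$-probability of the event
\begin{equation}\label{eq_lln}
|\log(\xi_j\cdots\xi_i)|\le\kappa M\quad\text{and}\quad\log(\zeta_j\cdots\zeta_i)\le\kappa M\qquad\text{for all }1\le j\le i\le M
\end{equation}
tends to $1$.
If the first $i-1$ steps are regular and $\xi_1\cdots\xi_{i-1}\le e^{\kappa M}$, then $\delta_{i-1}\le e^{-\kappa M}$.
Since $b_{i-1}\ge1$, step $i$ then fails to be regular with conditional $\tilde\Pm$-probability at most $e^{-\kappa M}\,\tilde\E\sum_r|g_r|$.
So, for large $L$, the event $E$ that \eqref{eq_lln} holds and all $M$ steps are regular satisfies $\tilde\Pm(E)\ge1/2$.
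Consequently,
\[
\Pm(E)\ge\tfrac12\,m(t)^Me^{-t\kappa M}\ge\tfrac12\,e^{-\lambda_+L-t\kappa L}.
\]

On $E$, the recursion \eqref{eq_rec} gives $e^{-5\kappa M}\le\delta_M^2\le1$, $b_i^2\le(M+1)e^{\kappa M}$ for $i\le M$, and $|a_M|\le(M+1)^{3/2}e^{3\kappa M/2}$.
For large $L$, the trace of $\Sigma_M$ is therefore at most $e^{4\kappa M}$, and \eqref{eq_det} implies $\Sigma_M\succeq e^{-9\kappa M}I$.
With $j=L-M\in[9\kappa L,9\kappa L+1]$, we thus have $4^j\Sigma_M\succeq I$.
Lemma \ref{lem_compare}(ii) and a comparison of Gaussian densities yield
\[
\Psi_j(\Sigma_M,B)\ge e^{-CWj}\,\Gauss(0,4^j\Sigma_M)(B)\ge e^{-CWj}\,4^{-j}e^{-4\kappa M}\,\Gauss(0,I)(B).
\]
Finally, $\Psi_L(B)\ge(\delta_0/6)^W\Psi_L(\Sigma_0,B)$ by Lemma \ref{lem_compare}(i).
Altogether, the limit inferior is at least $-\lambda_+-(t+CW)\kappa$.
Letting $\kappa\downarrow0$ finishes the proof.
\end{proof}

Applied to the set $Q$, Lemmas \ref{lem_upper} and \ref{lem_lower} show that
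\begin{equation}\label{eq_Gamma}
0<\lambda_-\le\liminf_{L\to\infty}\frac{\Gamma_L}L\le\limsup_{L\to\infty}\frac{\Gamma_L}L\le\lambda_+.
\end{equation}
At best, this determines $\Gamma_L$ up to an error $o(L)$, which can be far larger than the sample size.
The following comparison avoids that error.

\begin{proposition}\label{prop_delete}
For all integers $j\ge\log W$, one has $q_{j-1}\ge e^{-CW}q_j$.
\end{proposition}

\begin{proof}
Run the chain from $\Sigma_0=6I$ for $j$ steps.
In this proof, $Z_{j+1}$ denotes the output, a single row with conditional law $\Gauss(0,\Sigma_j)$.
Write $Z_i=N_iU_{i-1}$ for $1\le i\le j+1$, where $\Sigma_{i-1}=U_{i-1}^\top U_{i-1}$ and the $N_i$ are independent standard Gaussian matrices.
Let $E_i=\|N_i\|^2/W$ and $\beta_i=1+4E_i$.
We claim that
\begin{equation}\label{eq_growth}
\Sigma_i\preceq\beta_i\Sigma_{i-1}\qquad\text{for }1\le i\le j.
\end{equation}
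To see this, let $u,v$ be the columns of $U_{i-1}$, let $g$ be a row of $N_i$, and let $w\in\R^2$.
If $w_1w_2\le0$, then
\[
|w_1\rho(g\cdot u)+w_2\rho(g\cdot v)|=\big|\rho(|w_1|\,g\cdot u)-\rho(|w_2|\,g\cdot v)\big|\le\|g\|\,\|w_1u+w_2v\|.
\]
If $w_1w_2>0$, the left side is at most $\|g\|(\|w_1u\|+\|w_2v\|)\le\sqrt2\,\|g\|\,\|w_1u+w_2v\|$, because $u\cdot v\ge0$.
Summing the squares over the rows and using $\alpha\le2$ and $J\preceq\Sigma_{i-1}$ gives \eqref{eq_growth}.

Let $A=\{Z_{j+1}\in Q\}$, so that $\Pm(A)=q_j\ge e^{-CWj}$ by Lemma \ref{lem_compare}(iii).
The variable $W\sum_{i\le j+1}E_i$ is chi-squared with $2Wj+2$ degrees of freedom, so it exceeds $x$ with probability at most $2^{Wj+1}e^{-x/4}$.
Hence, for $C_1$ large enough, the event
\[
A'=A\cap\Big\{\sum_{i=1}^{j+1}E_i\le C_1j\Big\}
\]
has probability at least $q_j/2$.
On $A'$, the two entries of $Z_{j+1}$ differ by at least $2$ and by at most $\|N_{j+1}\|\,\delta(\Sigma_j)$.
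By \eqref{eq_det}, this gives $\det\Sigma_j\ge4/(C_1Wj)$.
By \eqref{eq_growth}, all of $\Sigma_0,\dots,\Sigma_j$ are then invertible, and the numbers $\Delta_i=\log(\beta_i^2\det\Sigma_{i-1}/\det\Sigma_i)$ are non-negative.
The determinants telescope, and so
\[
\sum_{i=1}^j(\Delta_i+E_i+E_{i+1})\le10C_1j+\log(9C_1Wj)\le C_2j\qquad\text{on }A',
\]
where we used $j\ge\log W$.
Thus, on $A'$, at least half of the indices $i\in\{1,\dots,j\}$ satisfy
\begin{equation}\label{eq_good}
\Delta_i+E_i+E_{i+1}\le2C_2.
\end{equation}

We now delete layer $i$.
Let $R_i=\varphi_{\Sigma_{i-1}}(Z_{i+1})/\varphi_{\Sigma_i}(Z_{i+1})$ if $\Sigma_i$ is invertible and $R_i=0$ otherwise.
In the first case, weighting by $R_i$ changes the conditional covariance of the rows of $Z_{i+1}$ from $\Sigma_i$ to $\Sigma_{i-1}$.
By the Markov property,
\begin{equation}\label{eq_delete}
\E[R_i;A]\le\E\big[\Psi_{j-i}(\Sigma_{i-1},Q)\big]=q_{j-1}.
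\end{equation}
On $A'$, inequality \eqref{eq_growth} gives $\Sigma_{i-1}^{-1}\preceq\beta_i\Sigma_i^{-1}$, and hence
\[
\log R_i\ge-\frac W2\Delta_i-\frac12\mathrm{tr}\big(Z_{i+1}\Sigma_{i-1}^{-1}Z_{i+1}^\top\big)\ge-\frac W2\big(\Delta_i+\beta_iE_{i+1}\big).
\]
Under \eqref{eq_good}, the right side is at least $-C_3W$.
Averaging \eqref{eq_delete} over $i$, we conclude that
\[
q_{j-1}\ge\E\Big[\frac1j\sum_{i=1}^jR_i;\,A'\Big]\ge\frac14e^{-C_3W}q_j.\qedhere
\]
\end{proof}

As a consequence, every network that fits the sample better than the constants pays the factor $q_L$.

\begin{lemma}\label{lem_good}
Assume Setting \ref{set_teacher}, let $L\ge\log W$ and $\eps\in(0,1)$, and denote $\mathcal G=\{\theta\colon\emp(\theta)\le h(p)-2\eps\}$.
There is a deterministic closed set $B_0\subseteq\R^2$ with the following properties.
\begin{enumerate}[\rm(i)]
\item With probability at least $1-C/n$, every $\theta\in\mathcal G$ satisfies $(f_\theta(X_i),f_\theta(X_j))\in B_0$ for some $i,j$ with $Y_i=1$ and $Y_j=-1$.
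\item If $x,x'\in[0,1]^d$ satisfy $f^*(x)\ge\gamma$ and $f^*(x')\le-\gamma$, then $\pi\big((f_\theta(x),f_\theta(x'))\in B_0\big)\le e^{CW\Lambda}q_L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_0=\frac12\min\{p,1-p\}$, $R=1/p_0$, and
\[
B_0=\{(u,v)\colon u-v\ge\eps,\ u\ge-R,\ v\le R\}.
\]
With probability at least $1-C/n$, one has $\hat p\in[p_0,1-p_0]$ and $h(\hat p)\ge h(p)-\eps$.
In this case, let $\theta\in\mathcal G$, $u=\max_{Y_i=1}f_\theta(X_i)$, and $v=\min_{Y_j=-1}f_\theta(X_j)$.
By \eqref{eq_entropy},
\[
1\ge h(p)-2\eps\ge\emp(\theta)\ge\hat p\,\ell(u)+(1-\hat p)\,\ell(-v)\ge h(\hat p)-\max\{u-v,0\}.
\]
This implies $u-v\ge\eps$, $-u\le\ell(u)\le R$, and $v\le\ell(-v)\le R$, which proves (i).

For $(u,v)\in B_0$, the interval $[v,u]$ contains an interval of length $\eps$ inside $[-R-1,R+1]$.
So $B_0$ is covered by the sets $t\one+\frac\eps4Q$ with $t\in\frac\eps2\mathbb Z$ and $|t|\le R+1$.
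If $\Sigma\in\St$ is invertible, then $\one^\top\Sigma^{-1}\one\le1$, and therefore
\[
(w+t\one)^\top\Sigma^{-1}(w+t\one)\ge\tfrac14w^\top\Sigma^{-1}w-t^2\qquad\text{for all }w\in\R^2.
\]
It follows that $\Gauss(0,\Sigma)(t\one+\frac\eps4Q)\le4e^{t^2/2}\Gauss(0,4\Sigma)(\frac\eps4Q)=4e^{t^2/2}\Gauss(0,\Sigma)(\frac\eps8Q)$.
For singular $\Sigma\in\St$, the left side vanishes.
Hence, $\Psi_L(B_0)\le C\Psi_L(\frac\eps8Q)$.
With $j=\lceil\log_2(8/\eps)\rceil$, Lemma \ref{lem_compare}(iii) and Proposition \ref{prop_delete} now give
\[
\Psi_L(B_0)\le e^{CW}q_{L+j}\le e^{CW}q_L.
\]
For $x,x'$ as in (ii), we have $2\gamma\le f^*(x)-f^*(x')\le dW^{k-1}\|x-x'\|$.
By \eqref{eq_det}, this yields $\det\Sigma(x,x')\ge\frac\alpha d\|x-x'\|^2\ge e^{-C\Lambda}$.
So (ii) follows from \eqref{eq_pair} and Lemma \ref{lem_compare}(i).
\end{proof}


\section{Main results}\label{sec_main}

We now combine the preceding estimates.
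Theorem \ref{thm_main} gives non-asymptotic bounds at high and at low temperatures, Corollary \ref{cor_sharp} shows that the transition is sharp, and Corollary \ref{cor_noise} treats noisy labels.
One more elementary lemma is needed.
It sets aside two sample points to account for the rarity of separation and uses the other $n-2$ to control the risk.

\begin{lemma}\label{lem_occam}
Assume Setting \ref{set_post}, write $S_i=(X_i,Y_i)$, and let $\omega,z>0$.
Let $\mathcal A$ be a deterministic Borel set such that $\E[\pi(\{\theta\colon(S_1,S_2,\theta)\in\mathcal A\})]\le\omega$.
Let $\mathcal H$ be the set of all $\theta$ with $(S_i,S_j,\theta)\in\mathcal A$ for some $i\ne j$.
Then
\begin{equation}
\E\bigg[\int_{\mathcal H}\risk\,d\Pi;\ \ev\ge z\bigg]\le\frac1{n-2}\log\Big(1+\frac{n^2\omega}z\Big).
\end{equation}
\end{lemma}

\begin{proof}
Fix $\theta$ and $i\ne j$.
The factors $\sigma(Y_rf_\theta(X_r))^{1/T}$, $1\le r\le n$, are independent and bounded by $1$.
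Since $T\le1$, each has mean at most $1-\risk(\theta)\le e^{-\risk(\theta)}$.
Dropping the factors $i$ and $j$, we find
\[
\E\big[e^{-n\emp(\theta)/T};\,(S_i,S_j,\theta)\in\mathcal A\big]\le e^{-(n-2)\risk(\theta)}\,\Pm\big((S_1,S_2,\theta)\in\mathcal A\big).
\]
Summation over $i,j$ and Tonelli's theorem give $\E[\int_{\mathcal H}e^{(n-2)\risk}d\Pi;\,\ev\ge z]\le n^2\omega/z$.
Let $U$ equal $(n-2)\risk(\theta)$ if $\theta\in\mathcal H$ and $\ev\ge z$, and let $U=0$ otherwise.
Then $\E\int e^Ud\Pi\le1+n^2\omega/z$, and the claim follows from Jensen's inequality.
\end{proof}

\begin{theorem}\label{thm_main}
Let $\eps\in(0,1)$.
There is a constant $C$, depending only on $\alpha$, $p$, and $\eps$, such that the following hold.
\begin{enumerate}[\rm(i)]
\item Assume Setting \ref{set_post} and
\begin{equation}\label{eq_warm}
\frac nT\big(h(p)+\eps\big)\le\lambda_-L-CW\log(nW).
\end{equation}
Then, with probability at least $1-C/n$, the predictive probability $\bar p(x)=\int\sigma(f_\theta(x))\,\Pi(d\theta)$ satisfies $\sup_{x\in[0,1]^d}|\bar p(x)-\bar p(0)|\le2/n$.
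Moreover,
\begin{equation}
\V\ge\min\{p,1-p\}-\frac Cn.
\end{equation}
\item Assume Setting \ref{set_teacher} with $\eta=0$ and $L\ge C\Lambda$, and suppose that
\begin{equation}\label{eq_cold}
\frac nT\big(h(p)-3\eps\big)\ge\Gamma_L.
\end{equation}
Then
\begin{equation}
\V\le\frac{C(P+W)\Lambda}n.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\beta=\sup_x\Pi(|f_\theta(x)-f_\theta(0)|\ge1/n)$.
Since $\sigma$ is $1$-Lipschitz with values in $[0,1]$, one has $|\bar p(x)-\bar p(0)|\le1/n+\beta$ for all $x$.
Therefore,
\begin{equation}\label{eq_flat}
\int\risk\,d\Pi\ge p\,(1-\bar p(0))+(1-p)\,\bar p(0)-\frac1n-\beta\ge\min\{p,1-p\}-\frac1n-\beta.
\end{equation}
We have $\Pi\le\pi/\ev$.
On the event of Lemma \ref{lem_const}, it thus follows from \eqref{eq_pair} and Lemma \ref{lem_upper} that
\[
\beta\le(nW)^{C_1W}\exp\Big(\frac nT\big(h(p)+\eps\big)-\lambda_-L\Big).
\]
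This is at most $1/n$ if the constant in \eqref{eq_warm} is at least $C_1+1$, which proves (i).

(ii) Let $j$ be the smallest positive integer with $2^j\ge\log(n/T)$, so that $j\le C\Lambda$.
We apply Proposition \ref{prop_two} with $B=2^jQ$.
Since $\eta=0$, the resulting networks a.s.\ satisfy $Y_if_\theta(X_i)\ge\log(n/T)$ for all $i$, and hence $n\emp(\theta)/T\le1$.
The assumption $L\ge C\Lambda$ ensures that $L-l-j\ge\log W$.
So Lemma \ref{lem_compare}(iii) and Proposition \ref{prop_delete} give
\[
\Psi_{L-l}(2^jQ)\ge e^{-CWj}q_{L-l-j}\ge e^{-CW(l+j)}q_L.
\]
We conclude that, almost surely,
\begin{equation}\label{eq_evidence}
\ev\ge z:=e^{-C_2(P+W)\Lambda}q_L.
\end{equation}
We may assume that $C_2(P+W)\Lambda\le\eps n/2$, as otherwise the claim follows from $\V\le1$.
With $\mathcal G$ as in Lemma \ref{lem_good}, we obtain from \eqref{eq_cold} and $T\le1$ that
\[
\Pi(\mathcal G^c)\le\frac1z\exp\Big(-\frac nT\big(h(p)-2\eps\big)\Big)\le\exp\Big(C_2(P+W)\Lambda-\frac{\eps n}T\Big)\le e^{-\eps n/2}.
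\]
Let $\mathcal A$ consist of all $((x,1),(x',-1),\theta)$ with $(f_\theta(x),f_\theta(x'))\in B_0$.
By Lemma \ref{lem_good}(ii), Lemma \ref{lem_occam} applies with $\omega=e^{CW\Lambda}q_L$.
By Lemma \ref{lem_good}(i), $\mathcal G\subseteq\mathcal H$ with probability at least $1-C/n$.
The factor $q_L$ cancels in $\omega/z$, and so
\[
\V\le\frac Cn+e^{-\eps n/2}+\frac1{n-2}\log\big(1+n^2e^{C(P+W)\Lambda}\big)\le\frac{C(P+W)\Lambda}n.\qedhere
\]
\end{proof}

Theorem \ref{thm_main} does not require the depth to exceed the width.
For example, let $\alpha=1$, fix the data distribution and $f^*$ with $\eta=0$, and let $W\to\infty$ with $n=\lceil W\log^2W\rceil$ and $L=\lceil\log^3W\rceil$.
Take $\eps=h(p)/4$.
For $T=1$, condition \eqref{eq_warm} eventually holds by Lemma \ref{lem_exponent}, and so $\liminf\V\ge\min\{p,1-p\}$.
For $T=1/\log^2W$, condition \eqref{eq_cold} eventually holds because $\Gamma_L\le CWL$, and so $\V=O(1/\log W)$.

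Next, we close the gap between \eqref{eq_warm} and \eqref{eq_cold} for all $\alpha\in(0,2]$.

\begin{corollary}\label{cor_sharp}
Assume Setting \ref{set_teacher} with $\eta=0$, and fix $\alpha$, $W$, $f^*$, $\gamma$, and the law of $(X,Y)$.
Let $L\to\infty$, and let $n$ and $T$ depend on $L$ in such a way that $n/\log\log L\to\infty$ and $n\,h(p)/(T\Gamma_L)\to\tau\in[0,\infty)$.
Then $\liminf\V\ge\min\{p,1-p\}$ if $\tau<1$, and $\V\to0$ if $\tau>1$.
\end{corollary}

\begin{proof}
By \eqref{eq_Gamma}, $\Gamma_L$ is of order $L$, and so $n$ and $1/T$ are $O(L)$.
Hence, $\Lambda=O(\log n+\log\log L)$, which is both $o(n)$ and $o(L)$.
If $\tau>1$, the claim follows from Theorem \ref{thm_main}(ii) with a small $\eps$.

If $\tau<1$, choose $\eps\in(0,1)$ with $\tau(h(p)+\eps)<h(p)$ and $3\eps\lambda_+<h(p)\lambda_-$.
With probability tending to $1$, the events of Lemmas \ref{lem_const} and \ref{lem_good}(i) both occur.
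Then Lemma \ref{lem_good}(ii) gives $\pi(\mathcal G)\le n^2e^{CW\Lambda}q_L$, and so
\[
\Pi(\mathcal G)\le\exp\Big(\frac nT\big(h(p)+\eps\big)-\Gamma_L+o(L)\Big)\to0.
\]
Outside $\mathcal G$, the density of $\Pi$ with respect to $\pi$ is at most $n^{CW}e^{3\eps n/T}$.
By Lemma \ref{lem_upper} and \eqref{eq_Gamma},
\[
\sup_x\Pi\big(\mathcal G^c\cap\{|f_\theta(x)-f_\theta(0)|\ge1/n\}\big)\le\exp\Big(\frac{3\eps n}T-\lambda_-L+o(L)\Big)\to0.
\]
The claim now follows from \eqref{eq_flat}.
\end{proof}

For $\alpha=1$ and $W\ge5$, Lemma \ref{lem_exponent}(i) and \eqref{eq_Gamma} give $\Gamma_L/L\to\lambda$.
Thus, Corollary \ref{cor_sharp} contains Theorem \ref{thm_intro}.
The statement about the He scaling in the introduction follows in the same way from Lemma \ref{lem_exponent}(iii).
Our last result allows a fixed fraction of the labels to be wrong.

\begin{corollary}\label{cor_noise}
Assume Setting \ref{set_teacher} with $\eta\in(0,1/2)$ and $\alpha\le2W/(W+5)$, and write $\lambda=\lambda_-=\lambda_+$.
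Fix $\alpha$, $W$, $T$, $f^*$, $\gamma$, and the law of $(X,Y)$, and let $L\to\infty$ with $n/L\to\nu\in(0,\infty)$.
\begin{enumerate}[\rm(i)]
\item If $\nu h(p)<\lambda T$, then $\liminf\V\ge\min\{p,1-p\}$.
\item If $\nu(h(p)-h(\eta))>\lambda T$, then $\limsup\V\le h(\eta)/T$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem \ref{thm_main}(i).
For (ii), let $\eps\in(0,1)$ satisfy $\nu(h(p)-h(\eta)-4\eps)>\lambda T$, and let $u_0=\log((1-\eta)/\eta)$.
The function $u_0\operatorname{sign}f^*$ has expected loss $(1-\eta)\ell(u_0)+\eta\ell(-u_0)=h(\eta)$.
With probability tending to $1$, its empirical loss is at most $h(\eta)+\eps$, and $h(\hat p)\ge h(p)-\eps$.
On this event, we apply Proposition \ref{prop_two} and Lemma \ref{lem_lower} to $B=(u_0,-u_0)+[-\eps,\eps]^2$.
Since $\Lambda=O(\log L)$, this gives
\[
\ev\ge z:=\exp\Big(-\lambda L-\frac nT\big(h(\eta)+2\eps\big)-o(L)\Big)
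\]
with a deterministic error term.
Let $\mathcal A$ consist of all $((x,y),(x',y'),\theta)$ with $|f_\theta(x)-f_\theta(x')|\ge\eps$.
By Lemma \ref{lem_upper}, we may take $\omega=e^{-\lambda L+o(L)}$ in Lemma \ref{lem_occam}.
For $\theta\notin\mathcal H$, inequality \eqref{eq_entropy} yields $\emp(\theta)\ge h(\hat p)-\eps\ge h(p)-2\eps$.
Hence,
\[
\Pi(\mathcal H^c)\le\exp\Big(\lambda L-\frac nT\big(h(p)-h(\eta)-4\eps\big)+o(L)\Big)\to0.
\]
Lemma \ref{lem_occam} now shows that $\limsup\V\le(h(\eta)+2\eps)/T$, and it remains to let $\eps\downarrow0$.
\end{proof}

Suppose that the labels are obtained from $\operatorname{sign}f^*(X)$ by flips that are independent of $X$.
Then $\Pm(Y=1\mid X)=\sigma(f(X))$ for $f=u_0\big(\rho(f^*/\gamma+1)-\rho(f^*/\gamma-1)-1\big)$, with $u_0$ as in the last proof.
For $L\ge k$, this function is of the form \eqref{eq_net}, so the model is well specified.
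For instance, let $p=1/2$, $\eta=0.01$, and $\nu=1.3\lambda$.
Corollary \ref{cor_noise} gives $\liminf\V\ge1/2$ for the Bayes posterior and $\limsup\V<0.071$ at temperature $T=0.8$.


\end{document}
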